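\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm,pifont,enumitem,booktabs}
\usepackage{tcolorbox}
\usepackage[round]{natbib}
\usepackage{times}
\usepackage[left=1.32in, right=1.32in, top=1.46in, bottom=1.46in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[colorlinks,linkcolor=blue,citecolor=teal]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\A}{\mathbf{A}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bfSigma}{\mathbf{\Sigma}}
\newcommand{\bfOmega}{\mathbf{\Omega}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\fro}{\mathsf{F}}
\newcommand{\cO}{\mathcal{O}}
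\newcommand{\Nystrom}{Nystr\"om~}

\title{\LARGE{\textbf{On the Scalar Dynamics of ScaledGD \\ under \Nystrom Initialization}}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This work gives a short proof of the theorem of Li, Zhang, Mokhtari and He that Scaled Gradient Descent (ScaledGD), started from a \Nystrom sketch, solves symmetric matrix factorization at a rate that is first linear and then quadratic. In coordinates fixed by the initial point, every iterate is diagonal, and each diagonal entry follows the map $s \mapsto (1-\eta)s + \eta/s$. Both phases then come from one scalar identity. The proof needs only a singular value decomposition and the AM--GM inequality. It covers every initialization scale and every step size $\eta \leq 1/2$. In particular, the small step size of the original first phase is unnecessary: with $\eta = 1/2$ throughout, the dependence on the condition number $\kappa$ drops from $\kappa^3 \log \kappa$ to $\log \kappa$.
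\end{abstract}

\section{Introduction}

Quadratic convergence is rarely expected from a gradient method on a nonconvex problem. \citet{li2025} showed that it can be brought about by the choice of starting point. This work traces their result to an elementary cause -- \textit{from such a starting point, the matrix iteration is a collection of independent scalar iterations, each computing the square root of $1$}.

The problem is $\min_{\X \in \mathbb{R}^{m \times r}} \|\X\X^\top - \A\|_\fro^2$, where $\A$ is positive semidefinite (PSD) with rank $r$, unit spectral norm, and condition number $\kappa$. The algorithm is ScaledGD \citep{tong2021} with \Nystrom initialization, that is, $\X_0 = \A\bfOmega$ for a Gaussian $\bfOmega$. The main theorem of \citet[Theorem 1]{li2025} describes two phases. A step size of order $1/(\kappa^3\|\A\|_\fro)$ brings the error to $\cO(1/\kappa^2)$ in $\cO(\kappa^3\sqrt{r}\log\kappa)$ iterations, where the logarithm of the starting error is absorbed in $\cO(\cdot)$. Step size $1/2$ then brings it to $\epsilon$ in $\cO(\log\log\frac{1}{\kappa\epsilon})$ further iterations.

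The original proof works with a recursion for $\X_t\X_t^\top$ and has four parts. A random matrix estimate \citep{rudelson2009} controls the smallest singular value of $\X_0$. An induction bounds the smallest nonzero eigenvalue along the trajectory. A norm recursion with an additive error term handles the first phase, and a second matrix recursion handles the other. The additive term is the reason for the small step size. We replace these parts by an exact formula for the iterates and one identity between scalars. The resulting guarantees are compared in Tab. \ref{tab.comparison}. Our contributions are as follows.

\begin{table}[t]
\renewcommand{\arraystretch}{1.3}
\centering
\caption{Analyses of ScaledGD with \Nystrom initialization. The factor $L$, defined in \eqref{eq.L}, is logarithmic in $\kappa$ and in the starting error. \citet{li2025} display only its $\log\kappa$ part; see Sec. \ref{sec.ep}.}
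\vspace{0.1cm}
\small
\begin{tabular}{c|c|c|c}
\toprule
ref. & $\rank(\A)$ & step size & rate \\
\midrule
\citep{li2025} & any & $\Theta(\kappa^{-3}\|\A\|_\fro^{-1})$, then $1/2$ & $\cO\big(\kappa^3\sqrt{r}\,L + \log\log\frac{1}{\kappa\epsilon}\big)$ \\
\citep{jedra2025} & $1$ & $1/2$ & quadratic \\
\midrule
\textbf{Theorem \ref{thm.main}} & any & any $\eta \leq 1/2$, then $1/2$ & $\cO\big(L/\eta + \log\log\frac{1}{\kappa\epsilon}\big)$ \\
\textbf{Corollary \ref{coro.half}} & any & $1/2$ & $\cO\big(L + \log\log\frac{1}{\kappa\epsilon}\big)$ \\
\bottomrule
\end{tabular}
\label{tab.comparison}
\end{table}

\begin{enumerate}[leftmargin=1.0cm]
\item[\ding{118}] \textbf{A simpler proof.} One line of matrix algebra diagonalizes the whole trajectory, after which each phase takes a few lines. The argument, given in Apdx. \ref{apdx.main}, quotes no earlier lemma and uses randomness only to know that a square Gaussian matrix is invertible.

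\item[\ding{118}] \textbf{A stronger statement.} The first phase converges linearly all the way to zero error, for every $\eta \leq 1/2$ and with probability one. The original schedule is a special case, and the constant step size $1/2$ removes the factor $\kappa^3\sqrt{r}$ from its complexity.
\end{enumerate}

\textbf{Notation}. We write $\|\cdot\|$ and $\|\cdot\|_\fro$ for the spectral and Frobenius norms, $\sigma_i(\cdot)$ for singular values in decreasing order, $(\cdot)^\dagger$ for the pseudo-inverse, and $\succeq$ for the PSD order. Logarithms are natural unless a base is shown.

\subsection{Related works}

\textbf{Preconditioned matrix factorization.} ScaledGD and its local linear rate are due to \citet{tong2021}. An earlier Gauss--Newton method for the symmetric problem is analyzed in \citep{liu2015}. Two observations of \citet{li2025} anticipate our argument. They show that the iterates stay in the column space of $\A$, and their second phase uses a matrix identity equivalent to \eqref{eq.key} below. We write that identity in a scalar, factored form, in which it settles the first phase as well. We know of no other proof of their theorem for general rank.

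\textbf{Heron's method and the polar decomposition.} The map $s \mapsto (s+1/s)/2$ is Heron's square root iteration. Its matrix version $\Z \mapsto (\Z+\Z^{-\top})/2$ is Newton's iteration for the polar decomposition. \citet{higham1986} analyzed it by noting that the singular vectors never move, and we borrow this idea from him. For ScaledGD, the link with Heron's method was made by \citet{jedra2025}, who use it to prove a quadratic rate when $\A$ has rank one and $\eta=1/2$. For higher ranks they extract one eigenvector at a time, at a linear rate that depends on eigengaps. The damped scalar map also arises in the study of the Shampoo optimizer \citep{eschenhagen2026}. What we add is the reduction of rank-$r$ ScaledGD to the damped polar iteration, and the resulting proof of both phases.

\section{The power of diagonalization for symmetric matrix factorization}

\subsection{Preliminaries}

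Let $\A \in \mathbb{R}^{m\times m}$ be PSD of rank $r_A$, with compact eigendecomposition $\A = \Q\bfSigma\Q^\top$. As in \citep{li2025}, it is normalized so that $\sigma_1(\A)=1$ and $\sigma_{r_A}(\A) = 1/\kappa$. Hence $1 \leq \|\A\|_\fro \leq \sqrt{r_A}$. Until Sec. \ref{sec.op} the problem is exact-parametrized, i.e., $r = r_A$. ScaledGD on the objective $\frac14\|\X\X^\top-\A\|_\fro^2$, with $\X \in \mathbb{R}^{m\times r}$ and step sizes $\eta_t$, reads
\begin{equation}\label{eq.scaledgd}
\begin{split}
\X_{t+1} &= \X_t - \eta_t(\X_t\X_t^\top - \A)\X_t(\X_t^\top\X_t)^{-1} \\
&= (1-\eta_t)\X_t + \eta_t\,\A\X_t(\X_t^\top\X_t)^{-1}.
\end{split}
\end{equation}
Its error is denoted by $E_t := \|\X_t\X_t^\top - \A\|_\fro$.

\subsection{\Nystrom initialization in diagonal form}\label{sec.init}

Fix any $\xi>0$. \Nystrom initialization takes
\begin{align}\label{eq.init}
\X_0 = \A\bfOmega, \qquad \bfOmega \in \mathbb{R}^{m\times r} \text{ with i.i.d. } \mathcal{N}(0,\xi^2) \text{ entries}.
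\end{align}
Thus $\X_0 = \Q\bfSigma^{1/2}\Z$ with $\Z := \bfSigma^{1/2}\Q^\top\bfOmega$. Since $\Q^\top\bfOmega$ is a square matrix with i.i.d. Gaussian entries, $\Z$ is invertible with probability one. We work on this event from now on. Take an SVD $\Z = \U\bS_0\V^\top$ and put $\bP := \Q\bfSigma^{1/2}\U$. The target and the starting point now share a factor:
\begin{tcolorbox}[colback=gray!10]
\vspace{-0.37cm}
\begin{align}\label{eq.diag}
\textbf{Diagonal form:} \qquad \A = \bP\bP^\top, \qquad \X_0 = \bP\bS_0\V^\top.
\end{align}
\end{tcolorbox}
\noindent Here $\bS_0$ is positive diagonal, $\V^\top\V = \I$, and $\bP$ has full column rank with singular values in $[\kappa^{-1/2},1]$. The columns of $\bP$ need not be orthogonal, nor be eigenvectors of $\A$. This freedom is what lets one basis serve both $\A$ and $\X_0$.

\subsection{Scalar dynamics in the exact-parametrized setting}\label{sec.ep}

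ScaledGD changes only the diagonal factor in \eqref{eq.diag}.

\begin{lemma}[Diagonal trajectory]\label{lemma.diag}
For any step sizes $\eta_t \in (0,1/2]$, iteration \eqref{eq.scaledgd} is well defined, and $\X_t = \bP\bS_t\V^\top$ for all $t \geq 0$. The matrices $\bS_t$ are positive diagonal and satisfy
\begin{align}\label{eq.S}
\bS_{t+1} = (1-\eta_t)\bS_t + \eta_t\bS_t^{-1}.
\end{align}
\end{lemma}

Consequently $\X_t\X_t^\top - \A = \bP(\bS_t^2-\I)\bP^\top$, and it suffices to drive each diagonal entry $s_t$ of $\bS_t$ to $1$. Squaring \eqref{eq.S} and using $1 - 2\eta_t(1-\eta_t) = (1-\eta_t)^2+\eta_t^2$ gives
\begin{align}\label{eq.key}
s_{t+1}^2 - 1 = \Big((1-\eta_t)^2 - \frac{\eta_t^2}{s_t^2}\Big)\,(s_t^2-1).
\end{align}
Under a constant step size $\eta$, the first factor lies in $[0,(1-\eta)^2]$ from $t=1$ on, which yields a linear rate. At $\eta = 1/2$ it is itself a multiple of $s_t^2-1$, which yields a quadratic one. To state the result, let
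\begin{align}\label{eq.L}
L := \log(2+2\kappa^3E_1).
\end{align}

\begin{theorem}[Two-phase convergence]\label{thm.main}
For every $\xi>0$, ScaledGD \eqref{eq.scaledgd} started from \eqref{eq.init} satisfies the following with probability one.
\begin{enumerate}[leftmargin=0.4cm, itemsep=0mm]
\item[\textbullet] Phase 1 (linear convergence). Use any constant step size $\eta \in (0,1/2]$ for $T_1 \geq 1 + L/(2\eta)$ iterations. Then
\begin{align*}
E_t \leq \kappa(1-\eta)^{2(t-1)}E_1 \quad \text{for } 1 \leq t \leq T_1, \qquad \text{and} \qquad E_{T_1} \leq \frac{1}{2\kappa^2}.
\end{align*}
In particular, if $\eta = c/(\kappa^3\|\A\|_\fro)$ for a constant $c \in (0,1/2]$, then $T_1 = \cO(\kappa^3\sqrt{r}\,L)$ suffices.

\item[\textbullet] Phase 2 (quadratic convergence). Continue with step size $1/2$. Then
\begin{align*}
E_{t+1} \leq \kappa^2E_t^2 \quad \text{for } t \geq T_1, \qquad \text{and} \qquad E_{T_1+T} \leq (2\kappa)^{-2^T} \quad \text{for } T \geq 0.
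\end{align*}
In particular, for $0<\epsilon \leq \frac{1}{2\kappa}$ one has $E_{T_1+T} \leq \epsilon$ as soon as $T \geq \log_2\log_2\frac{1}{\kappa\epsilon}$.
\end{enumerate}
\end{theorem}

The next lemma is not used in the proof of Theorem \ref{thm.main}. It expresses $L$ through the problem parameters, so that $T_1$ can be chosen before $\bfOmega$ is drawn.

\begin{lemma}[Size of the logarithm]\label{lemma.L}
Let $\eta \in (0,1/2]$ be the first step size.
\begin{enumerate}[leftmargin=0.7cm, itemsep=0mm]
\item[i)] For $\delta \in (0,1)$, with probability at least $1-\delta$ we have $L \leq 4\log\kappa + \log\big(9r^3(\xi^2+\xi^{-2})/\delta^2\big)$.
\item[ii)] If $\sigma_{r_A}(\X_0) \geq 2\eta$, then $L \leq \log(2+2\kappa^4E_0)$.
\end{enumerate}
\end{lemma}

\textbf{Recovering the original theorem.} By Lemma \ref{lemma.L}, $L$ is $\cO(\log\kappa)$ plus a logarithmic term due to the starting point. The count $\cO(\kappa^3\sqrt{r}\log\kappa)$ of \citet{li2025} absorbs such a term too. Their proof takes $\xi$ large enough that $\sigma_r^2(\X_0) \geq 1/(3\kappa)$ and arrives at
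\begin{align*}
E_t \leq (1-\eta)^tE_0 + \eta(1+3\kappa)\|\A\|_\fro,
\end{align*}
so it calls for order $\eta^{-1}\log(\kappa^2E_0)$ iterations. For $\eta = c/(\kappa^3\|\A\|_\fro)$ with $c \leq 1/4$, their condition on $\X_0$ implies the one in part ii). Theorem \ref{thm.main} therefore contains their theorem, with the same step sizes and the same dependence on $E_0$. Part i) covers all $\xi$, without a warm start.

This dependence on the starting point cannot be removed. By \eqref{eq.S} we have $\bS_t \succeq (1-\eta)^t\bS_0$, so $\X_t\X_t^\top \succeq (1-\eta)^{2t}\X_0\X_0^\top$. Since $1-\eta \geq e^{-2\eta}$, it follows that $E_t \geq e^{-4\eta t}\|\X_0\|^2-1$. Even $E_t \leq 1$ thus requires $t \geq \frac{1}{4\eta}\log(\|\X_0\|^2/2)$.

\textbf{The role of the step size.} Theorem \ref{thm.main} allows $\eta=1/2$ in Phase 1, in which case the two phases are the same iteration. Neither $\kappa$ nor a switching time has to be known.

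\begin{corollary}[Constant step size]\label{coro.half}
Let $\eta_t = 1/2$ for all $t$, and $0<\epsilon \leq \frac{1}{2\kappa}$. With probability one, $E_t \leq \epsilon$ for all $t \geq 1+\lceil L\rceil + \lceil\log_2\log_2\frac{1}{\kappa\epsilon}\rceil$.
\end{corollary}

\subsection{Scalar dynamics in the over-parametrized setting}\label{sec.op}

For $r>r_A$, \citet{li2025} replace $(\X_t^\top\X_t)^{-1}$ in \eqref{eq.scaledgd} by $(\X_t^\top\X_t)^\dagger$ and obtain the same two phases. In the diagonal form, the only change is that $\V$ becomes rectangular.

\begin{corollary}[Over-parametrization]\label{coro.op}
With the pseudo-inverse in \eqref{eq.scaledgd}, Lemmas \ref{lemma.diag} and \ref{lemma.L}, Theorem \ref{thm.main} and Corollary \ref{coro.half} hold for every $r \geq r_A$.
\end{corollary}

\section{Concluding remarks and discussions}

Under \Nystrom initialization, ScaledGD moves $r_A$ positive numbers independently of one another. Alignment with the column space of $\A$ and preservation of rank are visible in the formula $\X_t = \bP\bS_t\V^\top$, and both rates follow from \eqref{eq.key}. The condition number is absent from the scalar map. It enters only through the starting values and the conversion back to $E_t$.

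\textbf{An alternative interpretation.} For $r=r_A$, the whitened iterates $\bfSigma^{-1/2}\Q^\top\X_t = \U\bS_t\V^\top$ are those of the damped Newton iteration for the polar factor of $\Z$. \citet{li2025} remark on a resemblance between ScaledGD and Newton's method. In these coordinates the two coincide at $\eta=1/2$. This also identifies the global minimizer that is selected, namely $\lim_t \X_t = \bP\V^\top$.

\textbf{Future directions.} Our argument needs the columns of $\X_0$ to span the column space of $\A$. It therefore does not address under-parametrization ($r<r_A$), where the column space of $\X_t$ moves. It would be useful to know whether an approximate diagonal form survives there, or in matrix sensing.

\appendix

\section{Missing proofs for two-phase convergence}\label{apdx.main}

\subsection{Proof of Lemma \ref{lemma.diag}}

\begin{proof}
The case $t=0$ is \eqref{eq.diag}. Suppose that $\X_t = \bP\bS_t\V^\top$ with $\bS_t$ positive diagonal. Then $\X_t$ has full column rank, so the next step is defined. Moreover $\bP^\top = \bS_t^{-1}\V^\top\X_t^\top$, so $\A = \bP\bP^\top$ gives
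\begin{align}\label{eq.cancel}
\A\X_t(\X_t^\top\X_t)^{-1} = \bP\bS_t^{-1}\V^\top\,\X_t^\top\X_t(\X_t^\top\X_t)^{-1} = \bP\bS_t^{-1}\V^\top.
\end{align}
By \eqref{eq.scaledgd}, $\X_{t+1} = \bP\big((1-\eta_t)\bS_t+\eta_t\bS_t^{-1}\big)\V^\top$, and the middle factor is positive diagonal.
\end{proof}

\subsection{Proof of Theorem \ref{thm.main}}

\begin{proof}
Let $D_t := \|\bS_t^2-\I\|_\fro$, and let $s_t$ be any diagonal entry of $\bS_t$. Since $\X_t\X_t^\top-\A = \bP(\bS_t^2-\I)\bP^\top$ and the singular values of $\bP$ lie in $[\kappa^{-1/2},1]$, we have
\begin{align}\label{eq.compare}
E_t \leq D_t \leq \kappa E_t.
\end{align}

\textbf{Phase 1.} For $t \geq 1$, the AM--GM inequality applied to \eqref{eq.S} gives $s_t \geq 2\sqrt{\eta(1-\eta)} \geq 2\eta$. Hence $\eta^2/s_t^2 \leq 1/4 \leq (1-\eta)^2$, and the first factor in \eqref{eq.key} lies in $[0,(1-\eta)^2]$. Thus $D_{t+1} \leq (1-\eta)^2D_t$, and \eqref{eq.compare} yields $E_t \leq \kappa(1-\eta)^{2(t-1)}E_1$. At $t=T_1$ this is at most $\kappa e^{-L}E_1 \leq 1/(2\kappa^2)$. The special case follows from $1 \leq \|\A\|_\fro \leq \sqrt{r}$.

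\textbf{Phase 2.} With step size $1/2$, identity \eqref{eq.key} becomes
\begin{align*}
s_{t+1}^2-1 = \frac{(s_t^2-1)^2}{4s_t^2}.
\end{align*}
If $D_t \leq 1/2$, then $4s_t^2 \geq 1$ for every entry, and so $D_{t+1} \leq D_t^2$. As $D_{T_1} \leq \kappa E_{T_1} \leq 1/(2\kappa)$, this holds for all $t \geq T_1$ by induction. By \eqref{eq.compare}, $E_{t+1} \leq D_t^2 \leq \kappa^2E_t^2$ and
\begin{align*}
E_{T_1+T} \leq D_{T_1}^{2^T} \leq (2\kappa)^{-2^T} \leq \kappa^{-1}2^{-2^T}.
\end{align*}
The last expression is at most $\epsilon$ once $2^T \geq \log_2\frac{1}{\kappa\epsilon}$.
\end{proof}

\section{Missing proofs for the additional results}

\subsection{Proof of Lemma \ref{lemma.L}}

\begin{proof}
i) Write $\Z = \xi\bfSigma^{1/2}\G$, where $\G$ has i.i.d. standard Gaussian entries. Both $s_1$ and $1$ lie between $s_0$ and $1/s_0$, so $|s_1^2-1| \leq s_0^2+s_0^{-2}$. Summing over the diagonal gives
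\begin{align*}
E_1 \leq D_1 \leq \|\bS_0\|_\fro^2 + \|\bS_0^{-1}\|_\fro^2 \leq \xi^2\|\G\|_\fro^2 + \kappa\xi^{-2}\|\G^{-1}\|_\fro^2.
\end{align*}
By Markov's inequality, $\|\G\|_\fro^2 \leq 2r^2/\delta$ except with probability $\delta/2$.

For the inverse we use the standard negative second moment argument; see, e.g., \citep{tao2010}. Let $\mathbf{g}_i$ be the $i$-th column of $\G$, and $\mathbf{n}_i$ a unit normal to the other columns. The $i$-th row of $\G^{-1}$ equals $\mathbf{n}_i^\top/(\mathbf{n}_i^\top\mathbf{g}_i)$. Given the other columns, $\mathbf{n}_i^\top\mathbf{g}_i$ is standard Gaussian, whose density is below $1/2$. So $|\mathbf{n}_i^\top\mathbf{g}_i| \leq \delta/(2r)$ has probability at most $\delta/(2r)$. A union bound gives $\|\G^{-1}\|_\fro^2 \leq 4r^3/\delta^2$ except with probability $\delta/2$.

When both bounds hold, $E_1 \leq 4\kappa r^3(\xi^2+\xi^{-2})/\delta^2$. The claim follows from \eqref{eq.L} and $\xi^2+\xi^{-2} \geq 2$.

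ii) Since $\|\bP\|=1$, every diagonal entry of $\bS_0$ is at least $\sigma_{r_A}(\X_0) \geq 2\eta$. The contraction in Phase 1 therefore applies already at $t=0$, and $E_1 \leq D_1 \leq D_0 \leq \kappa E_0$.
\end{proof}

\subsection{Proof of Corollary \ref{coro.op}}

\begin{proof}
Now $\Z \in \mathbb{R}^{r_A\times r}$ has rank $r_A$ with probability one. Its compact SVD gives \eqref{eq.diag} with $\V \in \mathbb{R}^{r\times r_A}$ and $\V^\top\V=\I$. If $\X_t = \bP\bS_t\V^\top$, then $\X_t^\top\X_t(\X_t^\top\X_t)^\dagger$ is the projector $\V\V^\top$ onto the row space of $\X_t$. Since $\V^\top\V\V^\top = \V^\top$, equation \eqref{eq.cancel} remains true, and so does Lemma \ref{lemma.diag}. Theorem \ref{thm.main}, Corollary \ref{coro.half} and Lemma \ref{lemma.L} ii) follow as before.

For Lemma \ref{lemma.L} i), let $\G_1$ consist of the first $r_A$ columns of $\G$. Because $\G\G^\top \succeq \G_1\G_1^\top$, we have
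\begin{align*}
\|\bS_0^{-1}\|_\fro^2 = \tr\big((\Z\Z^\top)^{-1}\big) \leq \kappa\xi^{-2}\|\G_1^{-1}\|_\fro^2.
\end{align*}
The estimate for the inverse then applies to the square matrix $\G_1$.
\end{proof}

\end{document}
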